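# A Characterization of the Attainable Influence Functions of Graphical Markov Models with Continuous Positive Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional independence (CI) constraints enlarge the class of influence functions of a target parameter, and so promise estimators with smaller variance. Phung and Shpitser (2026) give a formula for this class in Markov models. We determine which of its members belong to an actual estimator when the density is only known to be positive and continuous on a cube.

Consider continuous variables that are Markov to an undirected graph, a directed acyclic graph, a chain graph or an acyclic directed mixed graph. A term that depends continuously on the density can be added to the influence function of a given estimator if and only if it is generated by *marginal* independences implied by the graph. These independences define a bidirected graph model.

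For smooth functions of bounded means, the local asymptotic minimax variance over sup-norm neighborhoods equals the efficiency bound of this bidirected model. One estimator attains that variance at every density, and none improves on it outside a meagre set. Unless the two models coincide, it can exceed the original efficiency bound by an arbitrarily large factor. The characterization also holds near the uniform density for arbitrary lists of CIs, and allows certain discrete variables.

## 1 Introduction

Semiparametric estimation usually proceeds in two steps. One first derives the influence functions (IFs) of the target, which form a translate of the orthocomplement of the tangent space (Tsiatis, 2006). One then builds an estimator from an IF with small variance.

Phung and Shpitser (2026) address the first step for Markov models. They write the orthocomplement as a sum with one term per CI constraint, and reduce the variance of an IF by removing its projections onto these terms in turn. Chang et al. (2026) use such alternating projections in sensitivity analysis, and Nabi et al. (2026) study Verma constraints. The statistical gain depends on the second step, the existence of an estimator with the improved IF.

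That step can fail. Ritov and Bickel (1990) and Robins and Ritov (1997) give targets with finite efficiency bounds that cannot be estimated at the root-$n$ rate without smoothness. Shah and Peters (2020) show that a CI with a continuous conditioning variable cannot be tested uniformly. Sutherland (2026) proves a pointwise version, even for continuous densities. These are the closest results we know. They do not identify which gains survive in a model with several constraints, or the best variance for a target that is root-$n$ estimable.

In this paper, we answer both questions for positive continuous densities with no further smoothness. For graphical models of continuous variables, the attainable IFs are given by the formula of Phung and Shpitser applied to the implied marginal independences alone. For smooth functions of bounded means, this yields the exact local minimax variance. For nongraphical lists, we prove the same results on an open set containing the uniform density. We also allow one discrete stratifying variable, which covers the conditional mean used by Phung and Shpitser as an example.

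The lower bound hides information in fine oscillations of the density, an idea of Shah and Peters. Our use of weak limits and Baire category follows Sutherland, who credits the category method to Boeken et al. The new step is to show that such oscillations can imitate every direction allowed by the marginal independences, while satisfying all other constraints exactly. It needs no likelihood for the model.

## 2 Preliminaries

### 2.1 Markov Models

Let $\mathbf V=\{A\}\cup\mathbf W$. The variable $A$ takes finitely many values and may be constant. Each $W\in\mathbf W$ is either *continuous*, with state space $[0,1]^{d_W}$, or *discrete*, with finitely many states and at least two. Densities, integrals and the space $L^2$ refer to the uniform probability measure.

Given a list $\mathscr L$ of statements $\mathbf X_i\perp\!\!\!\perp\mathbf Y_i\mid\mathbf Z_i$, the model $\mathscr P$ is the set of strictly positive continuous densities satisfying them. We assume the following throughout.

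**Assumption 1.** The variable $A$ occurs in every statement of $\mathscr L$. Every other variable that occurs in a conditioning set is continuous.

Any list on continuous variables qualifies, after a constant $A$ is added to each conditioning set. Our main examples are the ordinary Markov models of undirected graphs (UGs), directed acyclic graphs (DAGs), chain graphs (CGs) and acyclic directed mixed graphs (ADMGs), as defined by Lauritzen (1996) and Richardson (2003).

Write $\mathscr B_\delta(p)=\{p'\in\mathscr P:\|p'-p\|_\infty<\delta\}$. A set is *meagre* if it is a countable union of nowhere dense sets in this topology. The model is an open subset of a closed subset of a Banach space. By Baire's theorem, the complement of a meagre set is therefore dense.

### 2.2 Semi-parametric Inference

Let $\|\cdot\|_p$ be the norm of $L^2(p)$, let $\mathcal H_p$ be its mean-zero subspace, and let $\mathbb P_n$ be the average over $n$ independent observations. An estimator $\hat\psi_n$ *has IF $\varphi_p\in\mathcal H_p$ at $p$* if
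$$\sqrt n\,(\hat\psi_n-\psi(p))=\sqrt n\,\mathbb P_n\varphi_p+o_P(1)\quad\text{under }p.$$
Our lower bounds do not assume that estimators are regular.

The tangent space is the closed span of the scores of submodels that are differentiable in sup norm. For the model defined by a single statement $i$, the orthogonal projection onto its orthocomplement $\mathcal T_i^\perp(p)$ is (Phung and Shpitser, 2026, Lemma 1)
$$\Pi_i^ph=\mathbb E_p[h\mid\mathbf x_i,\mathbf y_i,\mathbf z_i]-\mathbb E_p[h\mid\mathbf x_i,\mathbf z_i]-\mathbb E_p[h\mid\mathbf y_i,\mathbf z_i]+\mathbb E_p[h\mid\mathbf z_i].$$
As an operator on $L^2$, it is norm continuous in $p$. Differentiating the logarithm of the CI identity shows that $\Pi_i^ps=0$ for the score $s$ of any submodel satisfying statement $i$. We call $\varphi_p-\Pi_i^p\varphi_p$ a *one-step improvement* of $\varphi_p$.

## 3 The Orthocomplement of the Tangent Space of the Reduced Model

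### 3.1 A Worked Example

The CG $A\to C-D\leftarrow B$ has the constraints
$$A\perp\!\!\!\perp B,\qquad C\perp\!\!\!\perp B\mid A,D,\qquad D\perp\!\!\!\perp A\mid B,C.$$
The first is easy to use. For any $c(a,b)\in L^2$, the statistic $\mathbb P_nc-n^{-2}\sum_{j,k}c(A_j,B_k)$ has mean zero throughout the model, and its IF is the projection of $c$ for that constraint. It needs no regression estimate, because it only recombines observations.

The same device works within the strata of a discrete conditioning variable. It fails for the other two constraints when $B,C,D$ are continuous, since no two observations then share a conditioning value.

### 3.2 The Reduced Model

Call a statement *simple* if it has the form $\mathbf X\perp\!\!\!\perp\mathbf Y\mid A$ or $\mathbf X\perp\!\!\!\perp A$, with $\mathbf X,\mathbf Y\subseteq\mathbf W$ disjoint and nonempty. For constant $A$, the nontrivial simple statements are the marginal independences. We define:

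- $\mathscr L^*$, the simple statements that hold throughout some ball $\mathscr B_\delta(1)$ around the uniform density;
- $\mathscr P^*$, the *reduced model* of all positive continuous densities satisfying $\mathscr L^*$;
- $\mathscr P^\circ$, the interior of $\mathscr P\cap\mathscr P^*$ relative to $\mathscr P$.

Our theorems hold on $\mathscr P^\circ$, which is open and contains the uniform density. For graphical models it is the whole model, as the next lemma shows.

A path is *partially directed* if each edge is undirected or points forward. A *trek* is a path made of two partially directed paths, possibly trivial, that leave a common vertex or the two ends of a bidirected edge.

**Lemma 1.** *Let $\mathscr P$ be the model of a UG, or of a DAG, CG or ADMG in which every edge at $A$ is directed out of $A$. Treat a constant $A$ as an isolated vertex. Then $\mathscr P^\circ=\mathscr P$. The list $\mathscr L^*$ contains $\mathbf X\perp\!\!\!\perp\mathbf Y\mid A$ exactly when no trek avoiding $A$ joins $\mathbf X$ to $\mathbf Y$. It contains $\mathbf X\perp\!\!\!\perp A$ exactly when no trek joins $\mathbf X$ to $A$.*

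For constant $A$, the reduced model is thus the model of the bidirected graph that links vertices joined by a trek.

For $p\in\mathscr P^*$, put
$$\mathcal N_p=\Big\{\sum_{i\in\mathscr L^*}\Pi_i^ph_i:\ h_i\in\mathcal H_p\Big\}.$$

**Lemma 2.** *The space $\mathcal N_p$ is closed, and is the orthocomplement in $\mathcal H_p$ of the tangent space of $\mathscr P^*$. The $L^2(p)$-orthogonal projection $\Pi_*^p$ onto $\mathcal N_p$ is norm continuous in $p\in\mathscr P^*$.*

Both lemmas are proved in Appendix A.

## 4 The Attainable Influence Functions of a CI Model

### 4.1 A Worked Example: The Undirected Square

Consider the UG $A-B-D-C-A$ with $B,C,D\in[0,1]$. Let $g_A,g_B,g_C,g_D$ be continuous functions whose product $g$ integrates to zero, and let $e_N(x)=\sqrt2\cos(2\pi Nx)$. For small $\epsilon$ and much smaller $|t|$, the density
$$p_N\propto\big(1+\epsilon g_A(a)e_N(b)\big)\big(1+\epsilon g_B(b)e_N(b)e_N(d)\big)\big(1+t\epsilon^{-2}g_D(d)e_N(d)g_C(c)\big)$$
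lies in the model and is uniformly close to $1$.

As $N\to\infty$, terms with an unpaired $e_N$ average out, and $p_N$ converges weakly to $1+tg$. An estimator that works uniformly near $1$ must therefore work along this curve, even though the curve generally leaves the model. This extends Sutherland's construction for a single constraint.

In general, call a positive continuous density $\bar p$ a *weak limit* of $\mathscr B_\delta(p)$ if some sequence $p_N$ in that ball satisfies $\int Fp_N\to\int F\bar p$ for all $F\in L^1$. Products of functions span a dense subspace of $L^1$, and the $p_N$ are uniformly bounded. Hence, for fixed $n$ and bounded measurable $F$,
$$\mathbb E_{p_N}F(\mathbf V_1,\dots,\mathbf V_n)\longrightarrow\mathbb E_{\bar p}F(\mathbf V_1,\dots,\mathbf V_n).\tag{1}$$
This is Lemma 4.2 of Sutherland (2026).

### 4.2 Main Result

The example multiplies edge potentials, which a general model does not have. The following lemma replaces that step.

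**Lemma 3.** *Suppose Assumption 1 holds, $p\in\mathscr P^\circ$ and $\mathscr B_\delta(p)\subseteq\mathscr P^\circ$. There are $\bar p\in\mathscr P^*$ with $\|\bar p-p\|_\infty<\delta$, and a dense subspace $\mathcal S$ of the tangent space of $\mathscr P^*$ at $\bar p$, with the following property. Each $s\in\mathcal S$ is the score of a curve $\bar p_t$, polynomial in $t$ with continuous coefficients, such that $\bar p_0=\bar p$ and $\bar p_t$ is a weak limit of $\mathscr B_\delta(p)$ for all small $|t|$.*

*Proof Sketch.* Attach to each variable hidden coordinates drawn from nearly uniform members of the model. If no simple statement splits a set of variables, their hidden coordinates can carry signals whose full product has nonzero mean while every smaller product has mean zero. We let these signals modulate a small noise added to each variable. A space-filling curve then stores the hidden coordinates inside the observed ones. ∎

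**Theorem 4.** *Suppose Assumption 1 holds. Let $\psi$ be any real target, and suppose some estimator has an IF $\varphi_p$ at every $p$ in a nonempty open set $\mathscr U\subseteq\mathscr P^\circ$.*

1. *For every estimator of $\psi$, the set of $p\in\mathscr U$ at which it has an IF outside $\varphi_p+\mathcal N_p$ is meagre.*
2. *Let $p\mapsto h_p\in\mathcal H_p$ be continuous from $\mathscr U$ to $L^2$. Some estimator has IF $\varphi_p+h_p$ at every $p\in\mathscr U$ if and only if $h_p\in\mathcal N_p$ for every $p\in\mathscr U$.*

*Proof Sketch.* The difference of two estimators estimates zero. Outside a meagre set, its linear expansion at $p$ holds approximately on a whole ball. By (1), it then holds along the curves of Lemma 3, which forces its IF to be orthogonal to their scores. Conversely, the statistics of Section 3.1 realize $\mathcal N_p$. ∎

Complete proofs are in Appendix B.

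## 5 Applications

### 5.1 The Class of Influence Functions

Consider $\psi(p)=\mathbb E_p[D\mid A=a_0]$, where $A$ has $k\ge2$ values and $B,C,D\in[0,1]$. The sample mean of $D$ in stratum $a_0$ has IF
$$\varphi_p=\frac{\mathbb I(a=a_0)}{P(A=a_0)}\,(d-\psi(p)).$$
All iterated improvements of $\varphi_p$ are continuous in $p$, so Theorem 4 decides whether each is attainable. For the five restricted models in Figure 1 of Phung and Shpitser, Lemma 1 gives the following.

| Model | Statements generating $\mathcal N_p$ | Attainable continuous IFs |
|---|---|---|
| DAG $A\to B\to D\leftarrow C\leftarrow A$ | $B\perp\!\!\!\perp C\mid A$ | $\varphi_p$ plus this term |
| UG $A-B-D-C-A$ | none | $\varphi_p$ only |
| CG $A\to C-D\leftarrow B$ | $B\perp\!\!\!\perp A$ | $\varphi_p$ plus this term |
| Bell model $A\to C\leftrightarrow D\leftarrow B$ | $B,D\perp\!\!\!\perp A$ and $B\perp\!\!\!\perp C\mid A$ | all |
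| Bidirected square | $A\perp\!\!\!\perp D$ and $B\perp\!\!\!\perp C$ | all |

In the last row nothing is conditioned on, so we place all four variables in $\mathbf W$.

### 5.2 The Limit to Improving Efficiency

Let $\psi(p)=\Psi(\mathbb E_pf)$, where $f$ is bounded, measurable and vector valued, and $\Psi$ is twice continuously differentiable on an open set containing $\{\mathbb E_pf:p\in\mathscr P\}$. The plug-in estimator has IF $\varphi_p=\nabla\Psi(\mathbb E_pf)^\top(f-\mathbb E_pf)$. By Lemma 2, the efficiency bound of the reduced model is
$$\sigma_*^2(p)=\|\varphi_p-\Pi_*^p\varphi_p\|_p^2.$$

**Theorem 5.** *Suppose Assumption 1 holds and $\psi$ has this form.*

1. *For every $p_0\in\mathscr P^\circ$,*
$$\lim_{\delta\downarrow0}\ \liminf_{n\to\infty}\ \inf_{\hat\psi_n}\ \sup_{p\in\mathscr B_\delta(p_0)}n\,\mathbb E_p(\hat\psi_n-\psi(p))^2=\sigma_*^2(p_0),$$
*and the same holds with $\limsup$ in place of $\liminf$.*
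2. *One estimator satisfies $\sqrt n(\hat\psi_n-\psi(p))\rightsquigarrow N(0,\sigma_*^2(p))$ at every $p\in\mathscr P^\circ$.*
3. *For every estimator, the set of $p\in\mathscr P^\circ$ at which $\sqrt n(\hat\psi_n-\psi(p))$ has a limit law with second moment below $\sigma_*^2(p)$ is meagre.*

In the first three models of the table, $\sigma_*^2(1)=k/12$. The one-step improvement using $D\perp\!\!\!\perp A\mid B,C$ equals $d-\frac12$ at the uniform density, with variance $1/12$. By continuity, a promised gain of nearly a factor $k$ is lost on an open set of densities. A loss of this kind occurs whenever the model has a constraint beyond the simple ones.

**Corollary 6.** *Suppose Assumption 1 holds. If $\mathscr P^*\subseteq\mathscr P$, then $\sigma_*^2$ is the efficiency bound of $\mathscr P$ on $\mathscr P^\circ$, for every target of the above form. Otherwise there is a target $\mathbb E_pf$, with $f$ continuous, for which $\sigma_*^2(p)\to1$ as $p\to1$, while the variance of a one-step improvement tends to zero.*

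For graphical models of continuous variables, efficient estimators of all bounded means thus exist throughout $\mathscr P$ exactly when $\mathscr P$ is a bidirected graph model. The proofs are in Appendix C.

## 6 Conclusion

For graphical models of continuous variables with positive continuous densities, the attainable efficiency gains are exactly those supplied by marginal independence. Other gains require further assumptions, such as smoothness sufficient for cross-fitted estimators (Chernozhukov et al., 2018). Our meagre exceptional sets may contain all smooth densities, and we do not determine how much smoothness is needed. For nongraphical lists, we make no claim outside $\mathscr P^\circ$.

With several discrete conditioning variables, it is not enough to retain the CIs with discrete conditioning sets. Consider an undirected six-cycle that alternates variables $A_1,A_2,A_3\in\{\pm1\}$ with continuous variables. It satisfies $\sum_{\mathbf a}a_1a_2a_3\log p(\mathbf a)=0$. The plug-in estimator of this quantity has an IF proportional to $a_1a_2a_3$ at the uniform density. That IF is orthogonal to the terms of all such CIs, because no discrete set separates two of the $A_j$.

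# Supplementary Material

## A Proofs in Section 3

### Proof of Lemma 1

A simple statement that is a graphical separation holds throughout $\mathscr P$, by the global Markov property.

Suppose it is not a separation. We claim that a trek as in the lemma exists. For UGs this is the definition of separation. For DAGs and ADMGs, a path that is connecting given $\emptyset$ or $\{A\}$ has no collider, because no arrowhead meets $A$.

For CGs, take a connecting path in the moral graph of the anterior set, putting $\mathbf Y=\{A\}$ for the second kind of statement. It has two consecutive vertices, one anterior to $\mathbf X$ and the other anterior to $\mathbf Y$. They are adjacent, or are parents of a common chain component in the anterior set. In either case one of them is anterior to both $\mathbf X$ and $\mathbf Y$, which gives a trek. For the first kind of statement this trek avoids $A$, since no partially directed path enters $A$.

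Given a trek with $L$ edges, choose continuous functions $g_V$ of mean zero and variance one. For small $\epsilon$, the density
$$\prod_{\{U,V\}\text{ an edge of the trek}}(1+\epsilon g_Ug_V)$$
is a Markov chain along the trek, with all other variables independent. It is Markov to the subgraph formed by the trek, and so belongs to $\mathscr P$. The functions at the two endpoints have covariance $\epsilon^L\ne0$. Hence the statement fails arbitrarily near $1$.

Thus $\mathscr L^*$ consists exactly of the simple separations, they are described by the trek criterion, and $\mathscr P\subseteq\mathscr P^*$. ∎

### A triangular decomposition

The following decomposition is modeled on the connected-set parameterization of Drton and Richardson (2008).

For $\mathbf S\subseteq\mathbf W$, let $G_{\mathbf S}$ be the space of square-integrable functions of $\mathbf s$ that integrate to zero in each variable of $\mathbf S$. The space $G_\emptyset$ consists of the constants. With $E$ the space of functions of $a$, we have $L^2=\bigoplus_{\mathbf S}E\otimes G_{\mathbf S}$.

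Call $\mathbf S$ *split* if $\mathbf S=\mathbf X\cup\mathbf Y$ for some statement $\mathbf X\perp\!\!\!\perp\mathbf Y\mid A$ in $\mathscr L^*$. Define $F_{\mathbf S}\subseteq E$, and in two cases a statement $i(\mathbf S)$, as follows.

- If $\mathbf S$ is split, then $F_{\mathbf S}=\{0\}$, and $i(\mathbf S)$ is a fixed statement that splits it.
- If $\mathbf S$ is not split and $\mathbf S\perp\!\!\!\perp A$ is in $\mathscr L^*$, then $F_{\mathbf S}$ consists of the constants, and $i(\mathbf S)$ is that statement.
- Otherwise, including when $\mathbf S=\emptyset$, put $F_{\mathbf S}=E$.

Let $\mathcal F=\bigoplus F_{\mathbf S}\otimes G_{\mathbf S}$, $\mathcal C_{\mathbf S}=F_{\mathbf S}^\perp\otimes G_{\mathbf S}$ and $\mathcal C=\bigoplus\mathcal C_{\mathbf S}$. For $p\in\mathscr P^*$, let $\Lambda_p$ be the operator equal to the identity on $\mathcal F$ and to $\Pi^p_{i(\mathbf S)}$ on $\mathcal C_{\mathbf S}$.

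In the first case above, $\Lambda_pc-c$ is a sum of functions of $A$ and proper subsets of $\mathbf S$. In the second,
$$\Lambda_p(m\otimes g)=(m-\mathbb E_pm)(g-\mathbb E_pg).$$
In both cases $\Lambda_p-I$ maps $\mathcal C_{\mathbf S}$ into $\mathcal F+\sum_{\mathbf R\subsetneq\mathbf S}\mathcal C_{\mathbf R}$, so $\Lambda_p-I$ is nilpotent. Hence $\Lambda_p$ is invertible, and both it and its inverse are norm continuous in $p$. Also $\Lambda_1=I$ and $\Lambda_p\mathcal C\subseteq\mathcal N_p$.

A continuous function $\Delta$ is a *direction of type* $\mathbf S\ne\emptyset$, with *leading term* $e\in F_{\mathbf S}\otimes G_{\mathbf S}$, if it integrates to zero in each variable of $\mathbf S$, and integrating out $\mathbf W\setminus\mathbf S$ gives $p(a)e(a,\mathbf s)$.

**Lemma 7.** *Let $p\in\mathscr P^*$, and let $\mathcal D$ be a set of derivatives at $p$ of submodels of $\mathscr P^*$. Suppose $\mathcal D$ contains $pm$ for every $m\in E$ with $\mathbb E_pm=0$. Suppose also that, for every $\mathbf S\neq\emptyset$, the leading terms of its directions of type $\mathbf S$ span a dense subspace of $F_{\mathbf S}\otimes G_{\mathbf S}$. Then, in $\mathcal H_p$,*
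$$\{\Delta/p:\Delta\in\mathcal D\}^\perp=\mathcal N_p=\Lambda_p\mathcal C.$$

*Proof.* By Section 2.2, $\mathcal N_p$ is orthogonal to the scores $\Delta/p$. Conversely, let $h\in\mathcal H_p$ be orthogonal to them. Write $h=\Lambda_pc+f$ with $c\in\mathcal C$ and $f=\sum f_{\mathbf S}\in\mathcal F$. Then $\mathbb E_pf=0$ and $\int f\Delta=0$ for all $\Delta\in\mathcal D$.

Suppose some nonempty $\mathbf S$ has $f_{\mathbf S}\ne0$, and choose it maximal. A direction of type $\mathbf S$ annihilates every $f_{\mathbf R}$ with $\mathbf R\not\supseteq\mathbf S$. Therefore $\int p(a)f_{\mathbf S}e=0$ for every leading term $e$. By density, $\int p(a)f_{\mathbf S}^2=0$, a contradiction.

So $f\in E$, and taking $\Delta=pf$ gives $f=0$. Hence $h\in\Lambda_p\mathcal C\subseteq\mathcal N_p$. ∎

### Proof of Lemma 2

For $m\in E$ with $\mathbb E_pm=0$, the curve $p(1+tm)$ stays in $\mathscr P^*$, because it preserves the conditional law given $A$.

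For nonempty unsplit $\mathbf S$, $m\in F_{\mathbf S}$ and continuous $g\in G_{\mathbf S}$, consider
$$p_t=p+t\,m(a)\,g(\mathbf s)\,p(a,\mathbf w\setminus\mathbf s).$$
Marginals that omit a variable of $\mathbf S$ are unchanged. Two cases remain.

- If $\mathbf X\perp\!\!\!\perp\mathbf Y\mid A$ is in $\mathscr L^*$ and $\mathbf S\subseteq\mathbf X\cup\mathbf Y$, then $\mathbf S$ lies on one side, say $\mathbf X$, since it is not split. The factor $p(\mathbf y\mid a)$ then comes out of both terms of the marginal.
- If $\mathbf X\perp\!\!\!\perp A$ is in $\mathscr L^*$ and $\mathbf S\subseteq\mathbf X$, then $m$ is constant, and $p_t(\mathbf x\mid a)$ does not depend on $a$.

So $p_t\in\mathscr P^*$ for small $|t|$, and its derivative has leading term $m\otimes g$. Lemma 7 now identifies $\mathcal N_p=\Lambda_p\mathcal C$ as the orthocomplement of the tangent space.

Let $J_p$ be the restriction of $\Lambda_p$ to $\mathcal C$, and let $M_p$ be multiplication by $p$. Then $\Pi_*^p=J_p(J_p^*M_pJ_p)^{-1}J_p^*M_p$, which is norm continuous. ∎

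## B Proofs in Section 4

A CI statement says that a marginal density is a function of $(\mathbf x,\mathbf z)$ times a function of $(\mathbf y,\mathbf z)$. Under Assumption 1, none of these marginals sums over $A$. The list is therefore preserved by the following operations, with renormalization where needed:

- **(O1)** multiplying a density by a positive function of $a$;
- **(O2)** substituting $\rho(a)$ for $a$, where $\rho$ is any map of the states of $A$ into themselves;
- **(O3)** forming $p(a,\mathbf w)q(\mathbf u\mid a)$ from two densities that satisfy the list, and treating each pair $(w,u_W)$ as one variable.

A *hidden system* is a finite product $q(\mathbf u\mid a)=\prod_lq_l(\mathbf u^l\mid a)$ with all $q_l\in\mathscr P$. We write $u_W=(u_W^l)_l$ for its coordinates that belong to $W$.

**Lemma 8.** *Let $\mathbf S\ne\emptyset$ be unsplit, and let $\delta>0$. Then $F_{\mathbf S}$ is spanned by functions $m$ for which there are a hidden system with $\|q-1\|_\infty<\delta$ and continuous functions $\xi_W(u_W)$ such that, for every $a$,*
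$$\mathbb E_q\Big[\prod_{W\in\mathbf R}\xi_W\,\Big|\,a\Big]=\begin{cases}0,&\emptyset\ne\mathbf R\subsetneq\mathbf S,\\ m(a),&\mathbf R=\mathbf S.\end{cases}\tag{2}$$

*Proof.* Fix $\emptyset\ne\mathbf R\subsetneq\mathbf S$. The statement $\mathbf R\perp\!\!\!\perp\mathbf S\setminus\mathbf R\mid A$ fails in some stratum for members of $\mathscr P$ arbitrarily near $1$. Applying (O2) with a constant map gives such a member $q'$ that does not depend on $a$. For $\mathbf T\subseteq\mathbf S$, write $\mu_{\mathbf T}(\xi)=\mathbb E_{q'}\prod_{W\in\mathbf T}\xi_W$.

We claim that some $\xi$ has $\mu_{\mathbf R}(\xi)=0$ and $\mu_{\mathbf S}(\xi)\ne0$. Suppose not. Take strictly positive functions $\xi$ and a variable $W\in\mathbf R$. Let $\xi'$ be $\xi$ with $\xi_W$ replaced by $1$, and put $b=\mu_{\mathbf R}(\xi)/\mu_{\mathbf R}(\xi')$. Replacing $\xi_W$ by $\xi_W-b$ makes $\mu_{\mathbf R}$ vanish, so it also makes $\mu_{\mathbf S}$ vanish. Thus $\mu_{\mathbf S}/\mu_{\mathbf R}$ takes the same value at $\xi$ and $\xi'$.

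Repeating this for every $W\in\mathbf R$ gives $\mu_{\mathbf S}=\mu_{\mathbf R}\,\mu_{\mathbf S\setminus\mathbf R}$ for positive functions, and by multilinearity for all continuous functions. This is the independence that $q'$ violates, which proves the claim.

Now use one such factor $q'$ for each $\mathbf R$, and multiply the functions attached to the same variable. Moments multiply across factors. After rescaling, we obtain (2) with $m=1$. For a singleton $\mathbf S$, simply take $q=1$ and $\xi=1$.

It remains to treat the case in which $\mathbf S\perp\!\!\!\perp A$ is not in $\mathscr L^*$. For any $a\ne a'$, relabeling by (O2) gives a member of $\mathscr P$ near $1$ and a product of continuous functions on $\mathbf S$ whose conditional mean $\nu_{a,a'}\in E$ differs at $a$ and $a'$. Appending this factor multiplies $m$ by $\nu_{a,a'}$ and preserves the zeros in (2). The function
$$\prod_{a'\ne a}\big(\nu_{a,a'}-\nu_{a,a'}(a')\big)$$
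is a nonzero multiple of the indicator of $a$. Expanding it shows that the resulting functions $m$ span $E$.

The number of factors is bounded independently of how near they are to $1$, so we can arrange $\|q-1\|_\infty<\delta$. ∎

### Proof of Lemma 3

**Step 1: a small noise.** Fix $\eta\in(0,1)$. For each $W$ we define a noisy copy $\tilde w$ as a function of $w$ and an independent coordinate $\zeta_W$.

For continuous $W$, let $\zeta_W=(\zeta',\zeta'')$ be uniform on $[0,1]^{2d_W}$. Let $\tilde w$ be $w+\eta(\zeta'-\zeta'')$, reflected coordinatewise into $[0,1]$. In each coordinate its conditional density is
$$\lambda(w-\tilde w)+\lambda(w+\tilde w)+\lambda(2-w-\tilde w),$$
where $\lambda$ is the triangular density on $[-\eta,\eta]$. For discrete $W$, let $\zeta_W$ keep $w$ with probability $1-\eta$ and otherwise replace it by a uniform draw.

In both cases the kernel $K_W(w,\tilde w)$ is continuous and symmetric, so it preserves the uniform measure. Call a set *small* if it is relatively open with diameter at most $\eta/2$ (continuous $W$), or is the whole state space (discrete $W$). The kernel is bounded away from zero when both arguments lie in one small set.

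Choose $\eta$ so that $p(a,\tilde{\mathbf w})$, averaged over the $\zeta_W$ of the discrete variables, is everywhere within $\delta/2$ of $p(a,\mathbf w)$. Put
$$\bar p(a,\mathbf w)=\int p(a,\tilde{\mathbf w})\prod_WK_W(w,\tilde w)\,d\tilde{\mathbf w}.$$
Then $\|\bar p-p\|_\infty<\delta$ and $\bar p(a)=p(a)$.

**Step 2: the directions.** Let $\mathbf S\neq\emptyset$ be unsplit and let $m\in F_{\mathbf S}$. For $W\in\mathbf S$, let $g_W$ and $\kappa_W$ be continuous and vanish outside a common small set, with $\int g_W=0$, $\kappa_W\ge0$ and $\kappa_W\not\equiv0$. Define
$$\Delta(a,\mathbf w)=m(a)\int p(a,\tilde{\mathbf w})\prod_{W\in\mathbf S}g_W(w)\kappa_W(\tilde w)\prod_{W\notin\mathbf S}K_W(w,\tilde w)\,d\tilde{\mathbf w}.\tag{3}$$
This is a direction of type $\mathbf S$, with leading term
$$m(a)\,\mathbb E_p\Big[\prod_{W\in\mathbf S}\kappa_W\,\Big|\,a\Big]\prod_{W\in\mathbf S}g_W.$$
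The conditional mean here is positive, and it is constant if $\mathbf S\perp\!\!\!\perp A$ is in $\mathscr L^*$. Multiplication by it is thus a bijection of $F_{\mathbf S}$.

A function orthogonal to all admissible $g_W$ is almost everywhere constant on each small set, and hence on the state space. Therefore these leading terms span a dense subspace of $F_{\mathbf S}\otimes G_{\mathbf S}$.

Let $\mathcal S$ consist of all finite sums
$$s=m_0+\sum_j\Delta_j/\bar p,$$
where $m_0\in E$, $\mathbb E_pm_0=0$, and each $\Delta_j$ has the form (3), with ingredients $\mathbf S_j,m_j,g_{jW},\kappa_{jW}$.

**Step 3: an enlarged density.** Fix $s\in\mathcal S$. After expanding each $m_j$ into at most $\dim E$ terms, Lemma 8 lets us assume that $m_j$ satisfies (2) for a hidden system $q_j$ and functions $\xi_{jW}$. The product $\prod_jq_j$ can be taken arbitrarily close to $1$.

For each $j$, set $b_{jW}=t\epsilon^{1-|\mathbf S_j|}$ for one $W\in\mathbf S_j$, and $b_{jW}=\epsilon$ for the others. Their product is $t$. Define
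$$r_t=(1+tm_0(a))\,p(a,\tilde{\mathbf w})\prod_jq_j(\mathbf u^j\mid a)\prod_WH_W,$$
where
$$H_W=1+\sum_{j:\,W\in\mathbf S_j}b_{jW}\,\xi_{jW}(u_W^j)\,\frac{g_{jW}(w)\kappa_{jW}(\tilde w)}{K_W(w,\tilde w)}.$$
The fractions are set to zero where their numerators vanish, and are continuous. We regard $r_t$ as a function of $a$ and the blocks $(w,\zeta_W,u_W)$, where $u_W=(u_W^j)_j$.

Under the base measure, $\tilde w$ is uniform and $H_W$ has conditional mean one given $(\tilde w,u_W)$, because $\int g_{jW}=0$. Integrating out the block of $W$ therefore amounts to deleting $H_W$ and integrating out $(\tilde w,u_W)$. Each remaining $H_W$ depends on a single block. By (O1) and (O3), $r_t$ is a density satisfying $\mathscr L$ blockwise whenever its factors are positive.

Choose the $q_j$ near $1$, then $\epsilon$ small, and then $|t|$ small. The factors other than $p(a,\tilde{\mathbf w})$ are then positive, with product within $\delta/(4\|p\|_\infty)$ of $1$.

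Integrate out $(\zeta_W,u_W)$ for each discrete $W$. This preserves $\mathscr L$, since these variables occur in no conditioning set. The result $r_t'$ is positive, continuous and everywhere within $3\delta/4$ of $p(a,\mathbf w)$.

**Step 4: storing the hidden coordinates.** Hilbert's curve is a continuous, measure-preserving map $[0,1]\to[0,1]^2$ that runs from $(0,0)$ to $(1,0)$ (Sagan, 1994). Applying it repeatedly to the first coordinate gives, for any $k$, a continuous measure-preserving curve $(\gamma_0,\dots,\gamma_k)$ from the origin to $(1,0,\dots,0)$.

For continuous $W$, let $k$ be the dimension of $(\zeta_W,u_W)$. Write the first coordinate of $w$ as $(l+z)/N$, with $l\in\{0,\dots,N-1\}$ and $z\in[0,1]$. Replace that coordinate by $(l+\gamma_0(z))/N$, and set
$$(\zeta_W,u_W)=(\gamma_1(z),\dots,\gamma_k(z)).$$
The endpoints of the curve make this a continuous map from the state space of $W$ to its block. The map preserves measure and moves $w$ by at most $1/N$.

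Let $p_N$ be $r_t'$ composed with these maps. Its marginals are those of $r_t'$ composed with the same maps, so it satisfies $\mathscr L$. By uniform continuity of $p$, it lies in $\mathscr B_\delta(p)$ for large $N$.

Let $\bar p_t$ be the $(a,\mathbf w)$ marginal of $r_t$. For continuous $F$, evaluating $F$ at the moved point changes $\int Fp_N$ by $o(1)$, and turns it into exactly $\int F\bar p_t$. Uniform boundedness extends the convergence to $F\in L^1$. So $\bar p_t$ is a weak limit of $\mathscr B_\delta(p)$.

**Step 5: the score.** We have
$$\bar p_t=(1+tm_0)\int p(a,\tilde{\mathbf w})\,\mathbb E\Big[\prod_W\Big(K_W+\sum_{j:\,W\in\mathbf S_j}b_{jW}\xi_{jW}g_{jW}\kappa_{jW}\Big)\,\Big|\,a\Big]\,d\tilde{\mathbf w},$$
where the expectation is over the hidden systems, which are independent given $a$.

Expand the product. By (2), a term survives only if each index $j$ is selected by all variables of $\mathbf S_j$ or by none. Each selected index contributes a factor $tm_j(a)$. Hence $\bar p_t$ is a polynomial in $t$, and
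$$\bar p_t=\bar p+t\,\bar p\,s+O(t^2).$$

Simple statements are polynomial identities among integrals of bounded functions, so they pass to weak limits. Thus $\bar p_t\in\mathscr P^*$. Lemma 7, applied at $\bar p$ to the directions of Step 2, shows that $\mathcal S$ is dense in the tangent space. ∎

### Estimators of zero

Write a statement $i\in\mathscr L^*$ as $\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf Z$, with $\mathbf Z\subseteq\{A\}$. Let $n_{\mathbf z}$ count the observations in stratum $\mathbf z$. For a function $c(\mathbf x,\mathbf y,\mathbf z)$ in $L^2$, put
$$U_n^i(c)=\mathbb P_nc-\frac1n\sum_{\mathbf z:\,n_{\mathbf z}>0}\frac1{n_{\mathbf z}}\sum_{j,k:\ \mathbf Z_j=\mathbf Z_k=\mathbf z}c(\mathbf X_j,\mathbf Y_k,\mathbf z).$$

**Lemma 9.** *For $p\in\mathscr P^*$,*
$$\mathbb E_p\big(U_n^i(c)-\mathbb P_n\Pi_i^pc\big)^2\le\frac{\|c\|_p^2}{n^2\min_aP(A=a)}.$$

*Proof.* The statistic vanishes on functions of $(\mathbf x,\mathbf z)$ and on functions of $(\mathbf y,\mathbf z)$. We may therefore replace $c$ by $h=\Pi_i^pc$, which has conditional mean zero given either pair.

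Given the strata, all the $\mathbf X_j$ and $\mathbf Y_k$ are independent. The terms $h(\mathbf X_j,\mathbf Y_k,\mathbf z)$ are thus centered, and uncorrelated for distinct pairs $(j,k)$. The second moment in question is at most $n^{-2}\sum_{\mathbf z}\mathbb E_p[h^2\mid\mathbf z]$, which gives the bound. ∎

### Proof of Theorem 4

**Part 1.** Let $T_n$ be the difference between the given estimator and the initial one. For continuous $g$, define
$$R_n(p)=\sqrt n\,(T_n-\mathbb P_ng+\mathbb E_pg),\qquad\rho_n(p)=\mathbb E_p\min(1,|R_n(p)|).$$
By (1), $\rho_n$ is continuous along the sequences that define weak limits. In particular it is continuous in sup norm, so the sets
$$\mathscr F_{g,N,\alpha}=\{p\in\mathscr U:\rho_n(p)\le\alpha\text{ for all }n\ge N\}$$
are closed in $\mathscr U$. Let $g$ range over a countable family of continuous functions dense in $L^2$, $N$ over the positive integers, and $\alpha$ over the rationals in $(0,1/8)$. The union of the boundaries of these sets is meagre.

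Take $p$ outside this union, and suppose $\sqrt n\,T_n=\sqrt n\,\mathbb P_nh+o_P(1)$ for some $h\in\mathcal H_p$. We show that $h\in\mathcal N_p$.

Fix $\alpha$, and choose $g$ with $\|g-h\|_p<\alpha$. Then $\limsup_n\rho_n(p)<\alpha$. So $p$ belongs to some $\mathscr F_{g,N,\alpha}$, and hence to its interior. For every small $\delta$, the curves of Lemma 3 therefore satisfy $\rho_n(\bar p_t)\le\alpha$ for all $n\ge N$ and all small $|t|$.

Take $s\in\mathcal S$ with $\|s\|_{\bar p}=1$, and put $t=n^{-1/2}$. The chi-squared divergence of $\bar p_t$ from $\bar p$ is $(1+o(1))/n$. The Kullback–Leibler divergence between their $n$-fold products is thus at most $1+o(1)$. By Pinsker's inequality, the minimum of the two product densities eventually has integral at least $1/4$.

The difference $R_n(\bar p_t)-R_n(\bar p)$ is a constant that tends to $\mathbb E_{\bar p}[gs]$. Integrating the triangle inequality against that minimum gives
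$$\tfrac14\min\big(1,|\mathbb E_{\bar p}[gs]|\big)\le2\alpha.$$
Since $\alpha<1/8$, we get $|\mathbb E_{\bar p}[gs]|\le8\alpha$. By density of $\mathcal S$ and Lemma 2,
$$\|g-\mathbb E_{\bar p}g-\Pi_*^{\bar p}g\|_{\bar p}\le8\alpha.$$
Letting $\delta\to0$ gives the same inequality at $p$, again by Lemma 2. Hence $\|h-\Pi_*^ph\|_p\le9\alpha$. Since $\alpha$ was arbitrary, $h\in\mathcal N_p$.

**Part 2, necessity.** By Part 1 and Baire's theorem, $h_p=\Pi_*^ph_p$ on a dense subset of $\mathscr U$. Both sides are continuous, so equality holds throughout $\mathscr U$.

**Part 2, sufficiency.** Put $c_p=\Lambda_p^{-1}h_p\in\mathcal C$. Its components $c_{p,\mathbf S}\in\mathcal C_{\mathbf S}$ are continuous in $p$, and $h_p=\sum_{\mathbf S}\Pi^p_{i(\mathbf S)}c_{p,\mathbf S}$.

We split the sample, in the manner of Schick (1986). From the first $\lfloor\sqrt n\rfloor$ observations, form a histogram with slowly shrinking bins. It is consistent in sup norm at every continuous density. From a fixed countable dense subset of $\mathscr U$, let $\hat p$ be the first member whose distance to the histogram is within $1/n$ of the infimum. Then $\|\hat p-p\|_\infty\to0$ in probability, and so $c_{\hat p}\to c_p$ in $L^2$ in probability.

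On the remaining $n'$ observations, compute
$$T_n=\sum_{\mathbf S}U_{n'}^{i(\mathbf S)}(c_{\hat p,\mathbf S}).$$
Given the pilot sample, Lemma 9 bounds the second moment of $\sqrt n(T_n-\mathbb P_{n'}h_p)$ by a constant times $\|c_{\hat p}-c_p\|_p^2+\|c_{\hat p}\|_p^2/n$. This tends to zero in probability. Since $n'/n\to1$, we obtain $\sqrt n\,T_n=\sqrt n\,\mathbb P_nh_p+o_P(1)$. Adding $T_n$ to the initial estimator completes the proof. ∎

## C Proofs in Section 5

We use Hájek's local asymptotic minimax theorem (van der Vaart, 2000, Theorem 8.11) in the following form. Let $p_t$ be differentiable in quadratic mean at $0$ with score $s\ne0$, and let $\psi(p_t)$ have derivative $b$ there. Put $\ell_M(x)=\min(x^2,M)$, and let $Z$ be standard normal. For any sequence of estimators,
$$\sup_I\ \liminf_n\ \max_{\tau\in I}\ \mathbb E_{p_{\tau/\sqrt n}}\ell_M\big(\sqrt n(\hat\psi_n-\psi(p_{\tau/\sqrt n}))\big)\ge\mathbb E\,\ell_M\big(bZ/\|s\|_{p_0}\big),$$
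where $I$ ranges over finite subsets of $\mathbb R$.

### Proof of Theorem 5

**Part 1, lower bound.** Apply Hájek's theorem to a curve from Lemma 3 at $p_0$, for which $b=\mathbb E_{\bar p}[\varphi_{\bar p}s]$. By (1), the risk for $\ell_M$ at any weak limit of the ball is at most the supremum of the risk over the ball.

The supremum of $b^2/\|s\|_{\bar p}^2$ over nonzero $s\in\mathcal S$ is $\sigma_*^2(\bar p)$. By using smaller balls we may let $\bar p\to p_0$. Lemma 2 then gives, for every $\delta>0$ and every sequence of estimators,
$$\liminf_n\ \sup_{p\in\mathscr B_\delta(p_0)}\mathbb E_p\,\ell_M\big(\sqrt n(\hat\psi_n-\psi(p))\big)\ge\mathbb E\,\ell_M(\sigma_*(p_0)Z).\tag{4}$$
Letting $M\to\infty$ gives the lower bound.

**Part 1, upper bound.** Modify $\Psi$ outside a neighborhood of $\mathbb E_{p_0}f$ so that it is defined everywhere with bounded second derivatives. Put $c=\Lambda_{p_0}^{-1}\Pi_*^{p_0}\varphi_{p_0}$ and
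$$\hat\psi_n=\Psi(\mathbb P_nf)-\sum_{\mathbf S}U_n^{i(\mathbf S)}(c_{\mathbf S}).$$
By Taylor's theorem and Lemma 9, the difference between $\hat\psi_n-\psi(p)$ and $\mathbb P_n(\varphi_p-\Lambda_pc)$ has second moment $O(n^{-2})$, uniformly on a small ball. The scaled risk thus converges uniformly to $\|\varphi_p-\Lambda_pc\|_p^2$. This is continuous in $p$ and equals $\sigma_*^2(p_0)$ at $p_0$.

**Part 2.** Apply Theorem 4 to the plug-in estimator, with $h_p=-\Pi_*^p\varphi_p$.

**Part 3.** For positive integers $M,N$ and rational $\alpha$, consider the set of $p\in\mathscr P^\circ$ at which the risk for $\ell_M$ is at most $\alpha$ for all $n\ge N$. It is closed in $\mathscr P^\circ$.

Suppose the limit law at $p$ has second moment below $\sigma_*^2(p)$. Then $p$ lies in one of these sets with $\alpha<\mathbb E\,\ell_M(\sigma_*(p)Z)$. By (4), it is not an interior point of that set. All such $p$ therefore lie in a countable union of boundaries of closed sets, which is meagre. ∎

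### Proof of Corollary 6

If $\mathscr P^*\subseteq\mathscr P$, the two models coincide near each point of $\mathscr P^\circ$, and so have the same tangent space there.

For the second claim, write each statement $i\in\mathscr L$ as $\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf Z$ with $A\notin\mathbf Y$, and put $\mathbf Q=(\mathbf X\cup\mathbf Y\cup\mathbf Z)\setminus\{A\}$. Suppose that, for some $i$, an unsplit set $\mathbf S\subseteq\mathbf Q$ meets $\mathbf Y$ and satisfies one of two conditions:

- $\mathbf S$ meets $\mathbf X$;
- $A\in\mathbf X$, and $\mathbf S\perp\!\!\!\perp A$ is not in $\mathscr L^*$.

Take $f=m\otimes g$ of unit norm, with $g\in G_{\mathbf S}$ continuous. Let $m$ be constant in the first case and have mean zero in the second. Then $\Pi_i^1f=f$, while $f\in\mathcal F$ is orthogonal to $\mathcal N_1=\mathcal C$. At the uniform density the one-step improvement is therefore zero, and $\sigma_*^2(1)=1$. Continuity gives the claimed limits.

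If there are no such $i$ and $\mathbf S$, we show that $\mathscr P^*\subseteq\mathscr P$. Let $p\in\mathscr P^*$ and fix a listed statement. Splitting $\mathbf Q$ repeatedly gives
$$p(\mathbf x,\mathbf y,\mathbf z)=p(a)\prod_{\mathbf S}p(\mathbf s\mid a),$$
over a partition of $\mathbf Q$ into unsplit sets. A set that meets $\mathbf Y$ misses $\mathbf X$, and its factor does not depend on $a$ when $A\in\mathbf X$. These factors are functions of $(\mathbf y,\mathbf z)$, and all the others are functions of $(\mathbf x,\mathbf z)$. So $p$ satisfies the statement. ∎
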